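# Lower bounds for the on-line coloring of interval graphs with bandwidth, given without a representation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study on-line coloring of intervals with bandwidth when the algorithm sees the bandwidths and the intersection graph, but not the endpoints. The best known algorithm, which is 10-competitive, needs no other information. We prove that the asymptotic competitive ratio in this model is at least 5.82, where the best published bound was 4.1626. For unit interval graphs we raise the bound in the same model from 2 to 2.542. Neither proof applies to algorithms that see the endpoints.

## 1. Introduction

The *on-line coloring of interval graphs with bandwidth* is a game between Presenter and Algorithm. In one round Presenter adds a vertex to a graph, lists its neighbors among the earlier vertices, and announces its *bandwidth*, a number in $(0,1]$. The graph must always be an interval graph. Algorithm answers with a permanent color for the new vertex. In every clique, the vertices of any one color must have total bandwidth at most 1.

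Pairwise intersecting intervals have a common point, so this is the usual constraint for intervals with bandwidth. The only difference from the game *with a representation* is that Presenter keeps the endpoints private. In the *unit* version of the game, the graph must be a unit interval graph.

A graph with bandwidths is *$k$-colorable* if it has a valid coloring with $k$ colors. The *asymptotic competitive ratio* of the game is the infimum of the numbers $r$ for which some deterministic strategy of Algorithm uses at most $rk+O(1)$ colors on all $k$-colorable inputs.

### 1.1. Previous work

For bandwidth 1, Kierstead and Trotter [9] showed that $3\omega-2$ colors are necessary and sufficient on interval graphs with clique number $\omega$. Chrobak and Ślusarek [5] obtained the same value with a representation. For unit interval graphs without a representation the value is $2\omega-1$, and the lower bound is due to Micek [10], see also [4]. Curbelo [6] compares the two models for intervals of restricted lengths.

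If the graph is a clique, the game is on-line bin packing. Balogh, Békési, Dósa, Epstein and Levin [3] proved that its asymptotic competitive ratio is at least 1.54278.

Adamy and Erlebach [1] introduced intervals with bandwidth. Narayanaswamy [12] and Azar et al. [2] gave a 10-competitive algorithm. It is based on weights of cliques and on First-Fit, so it needs no representation. Epstein and Levy [7, 8] proved the lower bounds $24/7$ for general intervals and 1.831 for unit intervals. Mikos [11] improved them to 4.1626 and 2. These lower bounds hold with a representation, and hence also without one.

### 1.2. Our result

For the game without a representation we prove a lower bound of 5.82 (Theorem 13). For its unit version we prove that the ratio exceeds that of on-line bin packing by at least 1, so it is at least 2.542 (Theorem 14). Both strategies rearrange intervals that are already colored, so they give no bound for the game with a representation.

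The outline of the first strategy is that of Mikos. Presenter collects intervals of small bandwidth and distinct colors above one segment, and then plays the Kierstead–Trotter strategy in that segment. In [11] the intervals are collected one at a time, and Algorithm can adapt to those collected so far. We first make Algorithm commit to its behavior for many bandwidths and at every load, and we choose the collection afterwards. The use of many identically colored subgraphs comes from [9]. The second strategy adapts Micek's construction [10].

## 2. Interval coloring

The last phase of our strategy is the following one.

**Theorem 1** ([9], [5]). *Let $\omega\ge1$ and fix a segment of the line. Using intervals of bandwidth 1 inside this segment, with clique number at most $\omega$, Presenter can force $3\omega-2$ colors.*

Fix an integer $n\ge6$, and put $\eta=1/(2n)$ and $\varepsilon=1/(2n)!$. Presenter uses $n+1$ bandwidths: the bandwidth 1, the *small* bandwidths $\frac14,\frac16,\frac18,\dots,\eta$, and $\varepsilon$. All of them are multiples of $\varepsilon$. For a large integer $k$ put
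$$C=1/\varepsilon+4,\qquad K=3+(n+2)(C+1),\qquad h=k-K-\lceil 6k\varepsilon\rceil .$$
Presenter stops if Algorithm ever uses more than $6k$ colors. We may therefore assume that the colors are $1,\dots,6k$.

A *level* is a multiple of $\varepsilon$ in $[0,h]$. For each of our bandwidths $b$, a *$b$-window* is a set $(x-b,x]$ where $x-b$ and $x$ are levels. Levels measure bandwidth and are unrelated to positions on the line.

Presenter keeps a private representation by closed intervals and works inside a segment called the *arena*. Some intervals of bandwidth $\varepsilon$ are *marked*, and each of them contains the arena. Their colors are also called marked. Initially nothing is marked.

Suppose that an interval of bandwidth $\varepsilon$ receives an unmarked color. Then Presenter marks it and abandons all unmarked intervals. The new arena is a subsegment of the newly marked interval that meets none of the abandoned ones; the construction below always leaves such a subsegment. Presenter then starts again from the beginning. This happens at most $6k$ times. We describe the last attempt, in which every interval of bandwidth $\varepsilon$ gets a color from the final set $M$ of marked colors.

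**Definition 2.** A *block* is a segment of the arena together with the unmarked intervals that meet it, provided that all of them lie in its interior. A block may have, for each color $c$, a distinguished interior point called its *$c$-site*. Two blocks are *copies* of each other if a similarity of the line maps one onto the other and preserves bandwidths, colors and sites.

Presenter may move, shrink and reflect disjoint blocks, since this does not change the graph. Blocks placed next to each other are always separated by empty space.

**Lemma 3.** *Given 16 copies of a block with sites and a bandwidth $b$, Presenter can add at most 8 intervals of bandwidth $b$ so that one of two outcomes occurs.*

- *A* double *of color $c$: two new intervals of color $c$ end at the $c$-site of the same copy.*
- *A* triple*: the new intervals have three different colors.*

*The new intervals have disjoint interiors. Each of them covers its* own *copy, which meets no other new interval. In each copy, new intervals end in at most one point, and this point is a site.*

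*Proof.* Every interval below covers an unused copy of its own. Presenter stops as soon as one of the outcomes occurs.

Present one interval, and let $c$ be its color. Next present two intervals that meet at the $c$-site of an unused copy. Unless this is a double, a second color $d$ appears. We may assume that only $c$ and $d$ are used from now on.

Present three separate intervals, each running from the $c$-site of one unused copy to the $d$-site of another. Two of them, $A$ and $A'$, get the same color. The roles of $c$ and $d$ are now symmetric, so let this color be $c$.

Present an interval $B$ that starts at the $c$-site where $A'$ ends, runs away from $A'$, and ends at the $d$-site of an unused copy. Unless this gives a double, $B$ has color $d$.

The interval $A$ with its three copies forms a block. So do $A'$ and $B$ with their five copies. Arrange these two blocks, reflecting one if necessary, so that the end of $A$ at a $c$-site faces the end of $B$ at a $d$-site. Put an unused copy between them, and present the interval that joins these two ends. Each of the colors $c$ and $d$ now gives a double. ∎

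We call this procedure a *test*. A double *offers* its color with multiplicity 2. A triple offers each of its three colors with multiplicity 1.

**Definition 4.** For each level $x$ we define a *tower* $T_x$, which is a block with sites, together with numbers $u_x(c)$. The tower $T_0$ has no intervals, its sites are arbitrary, and $u_0(c)=0$. For $x>0$, the tower $T_x$ consists of the following blocks placed side by side:

- a copy of $T_{x-\varepsilon}$;
- for each bandwidth $b\le x$, the result of a test with bandwidth $b$ on copies of $T_{x-b}$.

The new intervals of this test *belong* to the window $(x-b,x]$, and the window offers what the test offers.

The number $u_x(c)$ is the maximum of $u_{x-\varepsilon}(c)$ and of the numbers $u_{x-b}(c)+\mu b$ over the windows $(x-b,x]$ that offer $c$, where $\mu$ is the multiplicity. The $c$-site of $T_x$ is chosen according to a term that attains the maximum:

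- for the term $u_{x-\varepsilon}(c)$, it is the $c$-site of the copy of $T_{x-\varepsilon}$ listed first;
- for a double, it is the $c$-site at which the two intervals of color $c$ meet;
- for a triple, it is the $c$-site in the own copy of a new interval of color $c$.

**Lemma 5.** *For every level $x$ and every $r$, Presenter can obtain $r$ copies of one tower $T_x$.*

*Proof.* We use induction on $x$. Obtain many copies of a tower $T_{x-\varepsilon}$. Each of them contains every lower tower as a separate block, so Presenter also has many copies of each $T_{x-b}$. Run the required tests many times, always with the same layout rules. The resulting tower is determined by a bounded number of answers from $\{1,\dots,6k\}$. With enough repetitions, some result occurs $r$ times. ∎

In the first phase of the strategy Presenter builds a tower $T_h$. From now on, offers and the numbers $u_x(c)$ refer to this tower.

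By induction, the intervals of color $c$ in $T_x$ that contain the $c$-site have total bandwidth at least $u_x(c)$. Since the marked intervals contain the whole tower, we get
$$u_h(c)\le 1\ \text{ for all } c,\qquad u_h(c)<1\ \text{ for } c\in M. \tag{1}$$
For levels $x\le x'$, call $u_{x'}(c)-u_x(c)$ the *growth* of $c$ on $(x,x']$. Growth is nonnegative and additive, and
$$\text{a color offered by a $b$-window with multiplicity $\mu$ grows by at least $\mu b$ on it.} \tag{2}$$
The $\varepsilon$-windows offer only marked colors. Hence
$$\text{the marked colors together grow by at least } 2(x'-x) \text{ on } (x,x']. \tag{3}$$

**Lemma 6.** *Let $w_1,\dots,w_r$ be disjoint windows in $(0,x]$, and let $w_i$ offer $c_i$. Then some segment in $T_x$ is contained in $r$ intervals of $T_x$ and meets no others, where the $i$-th interval belongs to $w_i$ and has color $c_i$.*

*Proof.* For $r=0$ take empty space. Otherwise let $w_r=(x'-b,x']$ be the highest window. Its test is a separate block of $T_x$ and contains a new interval of color $c_r$. Apply induction to the own copy of $T_{x'-b}$ under this interval. ∎

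Divide $(0,h]$ into $2h$ *stages* $S_i=(\frac{i-1}2,\frac i2]$. An unmarked color $c$ is a *candidate* of $S_i$ if it is offered by a $b$-window inside $S_i$ for some small $b$. Let $\beta_i(c)$ be the least such $b$. A *selection* is a set $P$ of pairs $(i,c)$, with $c$ a candidate of $S_i$, in which no stage and no color occurs twice.

For the second phase Presenter chooses a selection $P$, which we specify in the proof of Theorem 13. Put $\Gamma=\sum_{(i,c)\in P}\beta_i(c)$, so that $\Gamma\le h/2$. Lemma 6 gives a segment under intervals of the $|P|$ selected colors with total bandwidth $\Gamma$. Presenter plays the strategy of Theorem 1 in this segment, with $\omega=\lfloor h-\Gamma\rfloor$. This ends the game.

We now check that the graph is $k$-colorable. The *load* of a point is the total bandwidth of the intervals that contain it.

**Lemma 7.** *Consider a sequence of intervals whose bandwidths come from a set of $s$ unit fractions, with all loads at most $\ell$. Suppose that each interval meets at most $C$ earlier intervals that do not contain it. Then there is a valid coloring with at most $\ell+(s+1)(C+1)$ colors, in which the intervals through a point of load $\lambda$ use at most $\lambda+s(C+1)$ colors.*

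*Proof.* The earlier intervals that contain $J$ are its *ancestors*, and the other earlier intervals that meet $J$ *cross* it. A color is *reusable* for $J$ if it appears on ancestors that have the bandwidth of $J$, has total bandwidth below 1 on the ancestors, and appears on no crossing interval.

Color the intervals in order. Give $J$ a reusable color if there is one, and otherwise the least color absent from its ancestors and crossing intervals. Intersecting intervals of one color then have equal bandwidths. These are unit fractions, so the coloring is valid.

Fix a moment of this procedure and a point $p$ of load $\lambda$. At most $\lambda$ colors are full at $p$. Consider the colors that appear at $p$ with bandwidth $b$ and are not full there. Take the first interval through $p$ of each such color, and let $J$ be the last of these intervals.

All ancestors of $J$ contain $p$. So none of them has the color of $J$, which means that $J$ had no reusable color. Each of the other colors under consideration appears on an earlier interval that meets $J$, and is not full on the ancestors of $J$. It must therefore appear on an interval that crosses $J$. Thus there are at most $C+1$ such colors for each $b$, which proves the second claim.

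Consequently, the ancestors and crossing intervals of any interval use at most $\ell+s(C+1)+C$ colors. This proves the first claim. ∎

**Lemma 8.** *The graph is $k$-colorable throughout the game.*

*Proof.* Give the marked intervals $\lceil 6k\varepsilon\rceil$ colors of their own, and consider the unmarked intervals of the first phase. Those from different attempts are disjoint.

The choice of sites in Definition 4 preserves two properties of the $c$-site $p$ of a tower:

(a) every interval of the tower that ends at $p$ has color $c$;

(b) if an interval $J$ of the tower contains $p$, then intervals of later tests in the tower have no endpoint in $J$ other than $p$.

Indeed, new intervals end in the copy that supplies the site only in the case of a double. They then end at $p$ and have color $c$.

Inside a copy, a test places endpoints only at a site. By (a), among the intervals ending at any one point, all but the last two have the same color. So there are at most $1/\varepsilon+2$ of them, and their total bandwidth is at most 3. Intervals that share an interior point belong to disjoint windows. Hence all loads are at most $h+3$.

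By (b), an interval $J$ contains at most one point at which intervals of later tests end. It also meets at most two intervals of its own test. Thus $J$ meets at most $C$ later intervals that do not contain it. Lemma 7, applied in the reverse order of presentation, gives a coloring with $h+K$ colors.

In this coloring, the intervals above the segment of the second phase use at most $\Gamma+(n+1)(C+1)$ colors. At least $\omega$ of the $h+K$ colors remain, and they suffice for the second phase. ∎

It remains to count the colors of Algorithm. Let $N$ be their number at the end of the game. For an unmarked color $c$ with $u_h(c)>0$, let $j(c)$ be the number of stages on which it grows, or 3 if this number is larger. The *value* of a candidate $c$ of $S_i$ is
$$v_i(c)=\frac{3+j(c)}6-2\beta_i(c).$$

**Lemma 9.** $\displaystyle N\ge |M|+3h-5+\sum_{(i,c)\in P}v_i(c)$.

*Proof.* The intervals of the second phase cannot use marked or selected colors. Hence $N\ge|M|+|P|+3\omega-2$, and so
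$$N\ge |M|+3h-5+\sum_{(i,c)\in P}\bigl(1-3\beta_i(c)\bigr). \tag{4}$$

Let $n_t$ be the number of colors with $j(c)=t$. Each of the $2h-1$ unions of two consecutive stages is a 1-window. By (1) and (2) it offers three colors, which are unmarked and do not grow outside it. A color with $j(c)=1,2,3$ is therefore offered by at most $2,1,0$ of these windows, respectively. Thus $2n_1+n_2\ge3(2h-1)$, and
$$N\ge|M|+n_1+n_2+n_3\ge |M|+3h-\frac32+\sum_{(i,c)\in P}\frac{j(c)-1}2. \tag{5}$$
Add two thirds of (4) and one third of (5). ∎

Write the total growth of the marked colors on $S_i$ as $1+\sigma_i$. By (3) we have $\sigma_i\ge0$, and by (1)
$$|M|\ge 2h+\sum_i\sigma_i. \tag{6}$$

**Example 10.** The empty selection gives $N\ge5h-5$. So the asymptotic competitive ratio is at least 5.

To gain more, we show that every stage has either a large excess $\sigma_i$ or valuable candidates. Fix a stage and drop the index $i$. Let $\Delta(c)$ be the growth of $c$ on the stage. We represent the excess by a *dummy* candidate $*$ with
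$$\Delta(*)=\sigma+2\eta,\qquad \beta(*)=0,\qquad j(*)=3,\qquad v(*)=1.$$

**Lemma 11.** *Let $b=1/m$ for an even $m\ge4$. There are candidates $X,Y$, possibly equal and possibly dummy, with $\beta(X)\le\beta(Y)\le b$ and $\Delta(X),\Delta(Y)\ge b$. If $X=Y$, then $\Delta(X)\ge2b$.*

*Proof.* If $b\le\eta$, take $X=Y=*$. Otherwise consider all $b$-windows inside the stage, and note that $m/2$ of them partition it. If all the windows are doubles of the same color $c$, then $\Delta(c)=1$. By (1) this color is unmarked, and we take $X=Y=c$.

In the remaining cases we find a range of levels $I$ in the stage and a list of $t$ colors offered by these windows, such that a color listed $q$ times grows by at least $qb$ on $I$, and
$$tb\ge 2|I|+2b-2\varepsilon .$$

- If all the windows are triples, let $I$ be the stage, and list the offers of the $m/2$ windows that partition it. Then $tb=\frac32\ge1+2b$.
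- Otherwise there are two windows, shifted from each other by $\varepsilon$, such that one is a double of some color $c$ and the other is not a double of $c$. Let $I$ be their union. List $c$ twice, and add two entries different from $c$ that the other window offers, counted with multiplicity. Then $t=4$ and $|I|=b+\varepsilon$.

Let $r$ be the number of unmarked entries of the list. If $r\ge2$, take two of them. If $r\le1$, the marked colors grow by at least $(t-r)b$ on $I$, and by at least $1-2|I|$ on the rest of the stage, by (3). Hence $\sigma\ge(2-r)b-2\varepsilon$, and the dummy supplies the $2-r$ missing entries. ∎

For each $b$ fix such candidates $X,Y$ and call them the *$b$-pair*. A *weighting* assigns numbers $y(c)\ge0$ to the candidates, including the dummy, so that
$$\sum_c y(c)\le1,\qquad y(c)\le\Delta(c)\ \text{ if } j(c)=3,\qquad y(c)\le \frac1{j(c)}\ \text{ if } j(c)\le2 .$$
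Its total weight is $W=\sum_c y(c)$ and its value is $V=\sum_c y(c)v(c)$.

**Lemma 12.** *Every stage has a weighting with $V\ge0.41$.*

*Proof.* To *take* the $b$-pair means to put weight $b$ on each of its two entries. By Lemma 11 this respects the individual bounds when both entries have $j=3$. For $\beta=1/m\le1/6$ put $\beta^-=1/(m+2)$. Then
$$\tfrac34\beta\le\beta^-\le\tfrac18,\qquad \beta-\beta^-\le\tfrac1{24}. \tag{7}$$

*Case 1: some candidate $c$ has $j(c)\le2$ and $\beta(c)\le1/6$.* Choose such a $c$ with the least $\beta=\beta(c)$, and put $a=\beta^-$. Both entries of the $a$-pair have $j=3$. Take this pair. Its value is at least $2a(1-2a)$, which is at least $\beta$ by (7).

If $j(c)=2$, put weight $\frac12$ on $c$. Then $V\ge\beta+\frac12(\frac56-2\beta)=\frac5{12}$. If $j(c)=1$, put weight $1-2a$ on $c$. Then
$$V\ge(1-2a)\bigl(2a+\tfrac23-2\beta\bigr)\ge\tfrac34\cdot\tfrac7{12}=\tfrac7{16}.$$

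*Case 2: every candidate with $\beta(c)\le1/6$ has $j(c)=3$.* Suppose that the $b$-pair $X,Y$ has $\beta(Y)\le1/6$. Define a weighting $y_b$ by taking the $b$-pair and, if $X\ne*$, also the $a$-pair for $a=\beta(X)^-$. The two pairs have no common entry, because $a<\beta(X)$. By (7),
$$2a\bigl(\tfrac56-2a\bigr)\ge\tfrac78\beta(X)\ge2b\,\beta(X).$$
So in $V-W/6$ the $a$-pair makes up for the term $-2b\beta(X)$, and $y_b$ satisfies
$$2b\le W\le 2b+\tfrac14,\qquad V-\tfrac W6\ge b\bigl(\tfrac53-2\beta(Y)\bigr). \tag{8}$$

If both entries of the $\frac14$-pair have $\beta\le1/6$, then $y_{1/4}$ has $V\ge\frac13+\frac1{12}=\frac5{12}$.

Otherwise there is a candidate $Z$ with $\beta(Z)=\frac14$ and $\Delta(Z)\ge\frac14$. Let $X,Y$ be the $\frac16$-pair, and start with the following weighting. The last column comes from (8).

| $\beta(Y)$ | weighting | lower bound on $V-W/6$ |
|---|---|---|
| at most $\frac1{10}$ | $y_{1/6}$ | $\frac16\cdot\frac{22}{15}>0.2444$ |
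| $\frac18$ | $y_{1/10}$, and weight $\frac16$ on $Y$ | $\frac1{10}\cdot\frac{22}{15}+\frac16\cdot\frac7{12}>0.2438$ |
| $\frac16$ | $y_{1/8}$, and weight $\frac16$ on $Y$ | $\frac18\cdot\frac{17}{12}+\frac16\cdot\frac12>0.2604$ |

In the last two rows $y_b$ does not use $Y$, since $b<\beta(Y)$. In every row $\frac13\le W\le\frac23$, and $Z$ is unused.

Now put weight $(1-W)/j(Z)$ on $Z$. This is allowed, since for $j(Z)=3$ it is at most $\frac29\le\Delta(Z)$. As $v(Z)=j(Z)/6$, the value becomes
$$V+\frac{1-W}6>0.2438+\frac16>0.41. \qquad ∎$$

**Theorem 13.** *For every $\delta>0$ and every sufficiently large $k$, Presenter can force at least $(5.82-\delta)k$ colors on a $k$-colorable interval graph with bandwidth, given without a representation. In particular, the asymptotic competitive ratio of this game is at least 5.82.*

*Proof.* For each stage $S_i$ take a weighting $y_i$ from Lemma 12 and remove the dummy. The remaining value is at least $0.41-\sigma_i-2\eta$.

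Each color $c$ has $\sum_i y_i(c)\le1$. For $j(c)=3$ this follows from (1). For $j(c)\le2$ it holds because $c$ is a candidate of at most $j(c)$ stages. So the numbers $y_i(c)$ form a fractional matching between stages and colors. The bipartite matching polytope is integral, and hence there is a selection $P$ with
$$\sum_{(i,c)\in P}v_i(c)\ge 2h(0.41-2\eta)-\sum_i\sigma_i .$$

Presenter uses this selection. By Lemma 9 and (6),
$$N\ge(5.82-4\eta)h-5 .$$
The graph is $k$-colorable by Lemma 8. For fixed $n$ we have $h/k\to1-6\varepsilon$ as $k\to\infty$. It suffices to choose $n$ large enough in terms of $\delta$. ∎

## 3. Unit intervals coloring

**Theorem 14.** *Let $\rho$ be the asymptotic competitive ratio of deterministic on-line bin packing. The asymptotic competitive ratio of on-line coloring of unit interval graphs with bandwidth, given without a representation, is at least $1+\rho>2.542$.*

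*Proof.* Suppose that Algorithm uses at most $rk+t$ colors on $k$-colorable inputs. Fix $n$ and put $N=\lceil rn+t\rceil$. We build a bin packing algorithm for sequences of at most $n$ items.

Start with $2N^n$ empty cliques, all *active*. When an item arrives, add a vertex of that bandwidth to each active clique, with no edges between different cliques. The graph is $n$-colorable, so some color is given to at least a $1/N$ fraction of the new vertices. Put the item into the bin named by this color. Only the cliques that received this color remain active. At least two cliques are active at the end, and both are colored exactly as the items are packed. In particular the packing is valid.

Suppose that the packing has $q$ bins, and let $G_1,\dots,G_k$ be the bins of an optimal packing. Put $\tau=1/(k+2)$. Represent the items of $G_i$ by $[i\tau,\,1+i\tau]$ in one active clique, and by $[2+i\tau,\,3+i\tau]$ in another. Place all other cliques far away. Presenter can now add the unit intervals
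$$U_l=\bigl[1+(l+\tfrac12)\tau,\ 2+(l+\tfrac12)\tau\bigr],\qquad l=1,\dots,k,$$
each of bandwidth 1.

The interval $U_l$ meets the left copy of $G_i$ exactly when $i>l$, and the right copy exactly when $i\le l$. So it meets all $q$ colors. The intervals $U_l$ also form a clique, and Algorithm uses at least $q+k$ colors.

On the other hand, the graph is $(k+1)$-colorable. Give color $i$ to $U_i$ and to the left copy of $G_i$, and color $i-1$ to the right copy. Each remaining clique holds a prefix of the item sequence and needs at most $k$ colors. Thus $q+k\le r(k+1)+t$, that is,
$$q\le(r-1)k+r+t .$$

This bound does not depend on $n$. If bins are numbered in order of first use, each packing decision has finitely many options. By compactness, a single on-line packing strategy satisfies the bound on all finite sequences. Hence $r-1\ge\rho$, and $\rho\ge1.54278$ by [3]. ∎
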